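# A short convergence proof for an inertial viscosity Tseng method with a quasi-monotone operator, under a Minty condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Abuchu, Ofem, Işık, Ugwunnadi and Narain state that their inertial viscosity Tseng method converges strongly to a common solution of a quasi-monotone variational inequality and a quasi-nonexpansive fixed point problem if and only if $\|q_{n+1}-q_n\|\to0$. We show that this statement is false as printed, even on the real line. We then give a short, self-contained proof of the equivalence under their hypotheses and one further condition, which their argument already uses: every common solution solves the Minty variational inequality. The cost operator is Lipschitz and sequentially weakly continuous. It may vanish, and it need only be quasi-monotone on the feasible set. The repair is sharp: for a fixed operator and feasible set, the equivalence holds for all other admissible data exactly when every solution of the variational inequality is a Minty solution.

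**Mathematics Subject Classification:** 47H05; 47J20; 47J25; 65K15

**Keywords:** Quasi-monotone operator; Minty variational inequality; Tseng's method; Viscosity approximation; Counterexample

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal K\subset\mathcal H$ is nonempty, closed and convex. For an operator $\mathcal L:\mathcal H\to\mathcal H$, the variational inequality problem asks for a point of

$$VI(\mathcal K,\mathcal L)=\{q\in\mathcal K:\ \langle \mathcal Lq,\,y-q\rangle\ge0\ \text{ for all }y\in\mathcal K\},\tag{1.1}$$

and the associated Minty problem asks for a point of

$$M(\mathcal K,\mathcal L)=\{q\in\mathcal K:\ \langle \mathcal Ly,\,y-q\rangle\ge0\ \text{ for all }y\in\mathcal K\}.\tag{1.2}$$

These sets coincide for continuous pseudo-monotone operators. For continuous quasi-monotone operators the second can be strictly smaller [16].

Korpelevich's extragradient method [7] for (1.1) projects twice per iteration. Tseng [12] replaced the second projection by an explicit correction:

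$$z_n=P_{\mathcal K}(q_n-\zeta\mathcal Lq_n),\qquad q_{n+1}=z_n-\zeta(\mathcal Lz_n-\mathcal Lq_n).\tag{1.3}$$

Boţ, Csetnek and Vuong [5] proved weak convergence of (1.3) for operators that are pseudo-monotone on $\mathcal H$, Lipschitz and sequentially weakly continuous. They observed that the basic distance estimate needs only that solutions are Minty solutions [5, Remark 3.2]. Liu and Yang [8] treated the quasi-monotone case, assuming that a Minty solution exists and that only finitely many zeros of $\mathcal L$ in $\mathcal K$ are not Minty solutions. Refinements appear in [13, 17].

Strong convergence is commonly obtained by adding a viscosity term, as in Moudafi [10]. Zhao et al. [18] studied inertial Tseng methods for pseudo-monotone problems constrained by the fixed point set $F(\mathcal T)$ of a quasi-nonexpansive mapping $\mathcal T$. Abuchu et al. [1] proposed Algorithm 3.2 below for quasi-monotone problems. With $\Gamma=VI(\mathcal K,\mathcal L)\cap F(\mathcal T)\neq\emptyset$, their main result [1, Theorem 4.6] asserts that

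$$\{q_n\}\text{ converges strongly to a point of }\Gamma\iff\|q_{n+1}-q_n\|\to0.\tag{1.4}$$

How simply can (1.4) be proved? Under the printed hypotheses it cannot be proved at all: Example 5.1 satisfies them and produces a constant sequence outside $\Gamma$. The gap is inequality (4.3) of [1], which treats an arbitrary point of $\Gamma$ as a Minty solution. We therefore make this a hypothesis,

$$\Gamma\subset M(\mathcal K,\mathcal L),\tag{M}$$

and obtain the following results.

- Under the hypotheses of [1] and (M), the equivalence (1.4) holds, and the limit is the unique point $q^*=P_\Gamma h(q^*)$, where $h$ is the viscosity contraction (Theorem 4.3).
- Condition (M) cannot be weakened to $\Gamma\cap M(\mathcal K,\mathcal L)\ne\emptyset$, even when $\mathcal T$ is the identity (Example 5.2).
- For fixed $\mathcal K$ and $\mathcal L$ as in [1], (1.4) holds for all other admissible data if and only if $VI(\mathcal K,\mathcal L)=M(\mathcal K,\mathcal L)$ (Corollary 5.4).

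The proof of Theorem 4.3 uses no result of [1], and it simplifies the existing arguments in two places.

The first is the identification of weak cluster points. The proofs of [1, Lemma 4.4], [5, Theorem 2.1] and [17, Proposition 3.4] perturb a test point by small multiples of $\mathcal Lz_n/\|\mathcal Lz_n\|^2$. This calls for a lower bound on $\|\mathcal Lz_n\|$, a separate treatment of the zeros of $\mathcal L$, and generalized monotonicity outside $\mathcal K$. We move the test point along one fixed segment in $\mathcal K$, and none of these is needed (Lemma 4.1). The segment device goes back to Minty [9] and was used for quasi-monotone operators by Aussel and Hadjisavvas [3]; see [2] for related stability results.

The second is the convergence argument. One inequality for the unsquared distance $\|q_n-q^*\|$ gives both boundedness and convergence. It replaces the two separate recursions in [1] and the subsequence lemma of Saejung and Yotkaew [11].

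## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $t^+=\max\{t,0\}$. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies (see [4])

$$\langle x-P_Cx,\ y-P_Cx\rangle\le0\qquad(x\in\mathcal H,\ y\in C).\tag{2.1}$$

**Definition 2.1** Let $\mathcal L,\mathcal T:\mathcal H\to\mathcal H$ and $C\subset\mathcal H$.

(i) $\mathcal L$ is *quasi-monotone on $C$* if, for $x,y\in C$, $\langle\mathcal Lx,y-x\rangle>0$ implies $\langle\mathcal Ly,y-x\rangle\ge0$. It is *pseudo-monotone on $C$* if the same conclusion follows from $\langle\mathcal Lx,y-x\rangle\ge0$.

(ii) $\mathcal L$ is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $\mathcal Lx_n\rightharpoonup\mathcal Lx$.

(iii) $\mathcal T$ is *quasi-nonexpansive* if $F(\mathcal T)\ne\emptyset$ and $\|\mathcal Tx-q\|\le\|x-q\|$ for all $x\in\mathcal H$ and $q\in F(\mathcal T)$.

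(iv) $I-\mathcal T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-\mathcal Tx_n\to0$ imply $x\in F(\mathcal T)$. In [1], such a $\mathcal T$ is called semiclosed at the origin.

Definition 2.2(iv) of [1] has a sign misprint, but the proofs there use (i). The operators in Examples 5.1 and 5.2 satisfy both versions.

The next two lemmas are standard. The second is a variant of a lemma of Xu [14].

**Lemma 2.2** *If $\mathcal L$ is continuous and $\mathcal T$ is quasi-nonexpansive, then $M(\mathcal K,\mathcal L)$ and $F(\mathcal T)$ are closed and convex, and $M(\mathcal K,\mathcal L)\subset VI(\mathcal K,\mathcal L)$.*

*Proof* Each condition in (1.2) is affine in $q$. So is each condition $\|\mathcal Tx-q\|^2\le\|x-q\|^2$ with $x\in\mathcal H$, and together these characterize $F(\mathcal T)$ (take $x=q$). If $q\in M(\mathcal K,\mathcal L)$ and $y\in\mathcal K$, then $\langle\mathcal L(q+t(y-q)),y-q\rangle\ge0$ for $t\in(0,1)$. Let $t\to0$. ∎

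**Lemma 2.3** *Let $a_n\ge0$, $c>0$ and $\gamma_n\in(0,1)$ with $\sum\gamma_n=\infty$. Suppose that $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nc$ for all large $n$ for which $a_{n+1}>c$. Then $\limsup a_n\le c$.*

*Proof* For all large $n$ we have $(a_{n+1}-c)^+\le(1-\gamma_n)(a_n-c)^+$, and the tail products of the factors $1-\gamma_n$ tend to $0$. ∎

## 3 Main results

The following hypotheses are those of [1], with quasi-monotonicity required only on $\mathcal K$.

**Assumption 3.1**

(B1) $\mathcal K\subset\mathcal H$ is nonempty, closed and convex.

(B2) $\mathcal L:\mathcal H\to\mathcal H$ is $\ell_0$-Lipschitz, sequentially weakly continuous and quasi-monotone on $\mathcal K$.

(B3) $\mathcal T:\mathcal H\to\mathcal H$ is quasi-nonexpansive and $I-\mathcal T$ is demiclosed at $0$. The mappings $\mathcal S_i:\mathcal H\to\mathcal H$ are nonexpansive, and $h:\mathcal H\to\mathcal H$ is a contraction with constant $\lambda\in[0,1)$.

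(B4) $\Gamma=VI(\mathcal K,\mathcal L)\cap F(\mathcal T)\ne\emptyset$.

(B5) $\sigma_n,\xi_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\xi_n/\sigma_n\to0$.

**Algorithm 3.2** ([1]) Fix $\zeta_1>0$, $\mu\in(0,1)$, $\theta\in[0,1]$ and $q_0,q_1\in\mathcal H$. For $n\ge1$, pick $\theta_n\in[0,\theta]$ with $\theta_n\|q_n-q_{n-1}\|\le\xi_n$, and put

$$\begin{aligned}
w_n&=q_n+\theta_n(\mathcal S_iq_n-\mathcal S_iq_{n-1}),\\
z_n&=P_{\mathcal K}(w_n-\zeta_n\mathcal Lw_n),\\
p_n&=z_n-\zeta_n(\mathcal Lz_n-\mathcal Lw_n),\\
q_{n+1}&=\sigma_nh(q_n)+(1-\sigma_n)\mathcal Tp_n,\\
\zeta_{n+1}&=\begin{cases}\min\Big\{\zeta_n,\ \dfrac{\mu\|w_n-z_n\|}{\|\mathcal Lw_n-\mathcal Lz_n\|}\Big\},&\mathcal Lw_n\ne\mathcal Lz_n,\\ \zeta_n,&\text{otherwise.}\end{cases}
\end{aligned}$$

**Remark 3.3**

(i) The range of $\mu$ is not specified in [1], but the proof there needs $\mu\in(0,1)$.

(ii) The algorithm in [1] stops when $z_n=w_n$. We omit this test, since it does not certify that $z_n\in F(\mathcal T)$. Theorem 4.3 covers every run of the original algorithm that does not stop, and the test is never triggered in Section 5.

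(iii) The inertial term enters the analysis only through

$$\|w_n-q_n\|\le\xi_n.\tag{3.1}$$

In particular, the index $i$ may depend on $n$.

(iv) Condition (M) holds if $\mathcal L$ is pseudo-monotone on $\mathcal K$, directly from the definition. It also holds if $\mathcal L$ is quasi-monotone on $\mathcal H$ and has no zero in $\Gamma$ (compare [8, 16]). Indeed, let $q\in\Gamma$, $y\in\mathcal K$ and $y_t=y+t\mathcal Lq$ with $t>0$. Then $\langle\mathcal Lq,y_t-q\rangle\ge t\|\mathcal Lq\|^2>0$, so $\langle\mathcal Ly_t,y_t-q\rangle\ge0$, and we let $t\to0$. The proof of [1, Lemma 4.4] tacitly takes $\mathcal L$ to be quasi-monotone on $\mathcal H$ and nonzero on $\mathcal K$, so that setting is covered too.

## 4 Convergence analysis

**Lemma 4.1** *Assume (B1) and (B2). Let $x_n\in\mathcal K$ and $x_n\rightharpoonup z$, and suppose that $\liminf_n\langle\mathcal Lx_n,y-x_n\rangle\ge0$ for every $y\in\mathcal K$. Then $z\in VI(\mathcal K,\mathcal L)$.*

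*Proof* The set $\mathcal K$ is weakly closed, so $z\in\mathcal K$. Suppose that $\delta=\langle\mathcal Lz,z-y\rangle>0$ for some $y\in\mathcal K$. Fix $t\in(0,1)$ and put $y_t=z+t(y-z)\in\mathcal K$. Then

$$\langle\mathcal Lx_n,y_t-x_n\rangle=\langle\mathcal Lx_n,y-x_n\rangle+(1-t)\langle\mathcal Lx_n,z-y\rangle.$$

Since $\mathcal Lx_n\rightharpoonup\mathcal Lz$, the right side has lower limit at least $(1-t)\delta>0$. By quasi-monotonicity, $\langle\mathcal Ly_t,y_t-x_n\rangle\ge0$ for large $n$. Letting $n\to\infty$ and dividing by $t$ gives $\langle\mathcal Ly_t,y-z\rangle\ge0$. Letting $t\to0$ gives $\delta\le0$, a contradiction. ∎

The next lemma is Tseng's estimate [12] for the step size of [15]. Its derivation is close to [5, Proposition 3.1 and Remark 3.4].

**Lemma 4.2** *Under Assumption 3.1, the step sizes of Algorithm 3.2 converge to a positive limit, and*

$$\langle w_n-p_n,\ y-z_n\rangle\le\zeta_n\langle\mathcal Lz_n,\ y-z_n\rangle\qquad(y\in\mathcal K).\tag{4.1}$$

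*Fix $\kappa\in(\mu,1)$. For all large $n$ we have $\|p_n-z_n\|\le\kappa\|w_n-z_n\|$ and*

$$\|p_n-q\|^2\le\|w_n-q\|^2-(1-\kappa^2)\|w_n-z_n\|^2\qquad(q\in M(\mathcal K,\mathcal L)).\tag{4.2}$$

*Proof* The sequence $\{\zeta_n\}$ is nonincreasing and bounded below by $\min\{\zeta_1,\mu/\ell_0\}$, so it has a positive limit. Hence, for large $n$,

$$\|p_n-z_n\|=\zeta_n\|\mathcal Lw_n-\mathcal Lz_n\|\le\mu\frac{\zeta_n}{\zeta_{n+1}}\|w_n-z_n\|\le\kappa\|w_n-z_n\|.$$

Since $w_n-p_n-\zeta_n\mathcal Lz_n=(w_n-\zeta_n\mathcal Lw_n)-z_n$, inequality (4.1) is (2.1). For $y=q\in M(\mathcal K,\mathcal L)$, the right side of (4.1) is nonpositive. Therefore

$$0\ge2\langle w_n-p_n,q-z_n\rangle=\|p_n-q\|^2-\|w_n-q\|^2+\|w_n-z_n\|^2-\|p_n-z_n\|^2,$$

and (4.2) follows. ∎

**Theorem 4.3** *Suppose that Assumption 3.1 and condition (M) hold, and let $\{q_n\}$ be generated by Algorithm 3.2. Then $\{q_n\}$ converges strongly to a point of $\Gamma$ if and only if $\|q_{n+1}-q_n\|\to0$. In that case the limit is the unique point $q^*$ with $q^*=P_\Gamma h(q^*)$.*

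*Proof* Necessity is clear, so assume that $\|q_{n+1}-q_n\|\to0$. By (M) and Lemma 2.2, $\Gamma=M(\mathcal K,\mathcal L)\cap F(\mathcal T)$ is closed and convex. The contraction $P_\Gamma h$ has a unique fixed point $q^*$. Put

$$v=h(q^*)-q^*,\qquad a_n=\|q_n-q^*\|,\qquad\gamma_n=(1-\lambda)\sigma_n.$$

*Step 1: the recursion and boundedness.* By (4.2) and (3.1), for large $n$,

$$\|\mathcal Tp_n-q^*\|\le\|p_n-q^*\|\le\|w_n-q^*\|\le a_n+\xi_n.\tag{4.3}$$

Hence the bracket in

$$q_{n+1}-q^*=\big[\sigma_n(h(q_n)-h(q^*))+(1-\sigma_n)(\mathcal Tp_n-q^*)\big]+\sigma_nv$$

has norm at most $(1-\gamma_n)a_n+\xi_n$. If $a_{n+1}>0$, taking the inner product with the unit vector $(q_{n+1}-q^*)/a_{n+1}$ gives

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n,\qquad b_n=\frac1{1-\lambda}\left(\frac{\xi_n}{\sigma_n}+\frac{\langle v,q_{n+1}-q^*\rangle}{a_{n+1}}\right).\tag{4.4}$$

By the Cauchy–Schwarz inequality, $b_n\le c:=(\sup_k\xi_k/\sigma_k+\|v\|)/(1-\lambda)$. Lemma 2.3 shows that $\{q_n\}$ is bounded. Then $\{h(q_n)\}$ is bounded, and by (4.3) so are $\{w_n\}$ and $\{\mathcal Tp_n\}$.

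*Step 2: weak cluster points.* The three differences $w_n-q_n$, $\,q_n-q_{n+1}$ and $q_{n+1}-\mathcal Tp_n=\sigma_n(h(q_n)-\mathcal Tp_n)$ tend to $0$. Thus $w_n-\mathcal Tp_n\to0$. By (4.2), (4.3) and boundedness,

$$(1-\kappa^2)\|w_n-z_n\|^2\le\|w_n-q^*\|^2-\|\mathcal Tp_n-q^*\|^2\to0.$$

By Lemma 4.2, also $p_n-z_n\to0$. So the difference of any two of $q_n,w_n,z_n,p_n,\mathcal Tp_n$ tends to $0$.

Let $q_{n_k}\rightharpoonup z$. Then $p_{n_k}\rightharpoonup z$, and demiclosedness gives $z\in F(\mathcal T)$. Also $z_{n_k}\rightharpoonup z$. The left side of (4.1) tends to $0$ and $\lim\zeta_n>0$, so Lemma 4.1 gives $z\in VI(\mathcal K,\mathcal L)$. Hence $z\in\Gamma$, and $\langle v,z-q^*\rangle\le0$ by (2.1). This holds for every weak cluster point of the bounded sequence $\{q_n\}$, so

$$\langle v,q_{n+1}-q^*\rangle^+\to0.$$

*Step 3: convergence.* Fix $\varepsilon>0$. For all large $n$ with $a_{n+1}>\varepsilon$,

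$$b_n\le\frac1{1-\lambda}\left(\frac{\xi_n}{\sigma_n}+\frac{\langle v,q_{n+1}-q^*\rangle^+}{\varepsilon}\right)\le\varepsilon.$$

By (4.4) and Lemma 2.3, $\limsup a_n\le\varepsilon$. Hence $q_n\to q^*$. ∎

## 5 Examples and sharpness

Both examples use operators of the form $\mathcal Lx=\varphi(x)e$, with $e$ a fixed vector and $\varphi\ge0$. Such an operator is quasi-monotone on all of $\mathcal H$: if $\langle\mathcal Lx,y-x\rangle>0$, then $\langle e,y-x\rangle>0$, so $\langle\mathcal Ly,y-x\rangle\ge0$. In both examples the space is finite dimensional and the mappings are Lipschitz, so weak continuity and demiclosedness are automatic.

**Example 5.1** (Theorem 4.6 of [1] is false as printed) Take

$$\mathcal H=\mathcal K=\mathbb R,\qquad\mathcal Lx=|x|,\qquad\mathcal Tx=\max\{x,-1\},\qquad h\equiv-1,\qquad\mathcal S_i=I.$$

Let $q_0=q_1=-1$ and $\zeta_1=\mu=\frac12$, and let $\sigma_n,\xi_n$ be any sequences satisfying (B5). Assumption 3.1 holds with $\Gamma=\{0\}$. By induction,

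$$w_n=-1,\qquad z_n=-\tfrac32,\qquad p_n=-\tfrac74,\qquad\zeta_{n+1}=\tfrac12,\qquad q_{n+1}=-1.$$

So $q_{n+1}-q_n=0$ for all $n$, but the limit $-1$ is not in $\Gamma$. Since $|p_n|>|w_n|$, Lemma 4.2 of [1] fails as well.

In Example 5.1 there is no Minty solution. The next example shows that a Minty solution in $\Gamma$ is not enough. For a related failure of the proximal point algorithm, see [6, Section 4.4].

**Example 5.2** Let $\mathcal H=\mathbb R^2$, $\mathcal K=[0,\infty)\times\mathbb R$ and $\mathcal L(x,t)=(g(t),0)$, where

$$g(t)=|t|\,(2-\sin\log|t|)\quad(t\ne0),\qquad g(0)=0.$$

The function $g$ is nonnegative and $4$-Lipschitz. Take $\mathcal T=\mathcal S_i=I$, $h\equiv(3,0)$, $\theta=0$, $\zeta_1=1$, any $\mu\in(0,1)$, $\sigma_n=1/(n+1)$, $\xi_n=\sigma_n^2$ and $q_0=q_1=(3,1)$. Since $g(t)x\ge0$ on $\mathcal K$, we have $(0,0)\in\Gamma\cap M(\mathcal K,\mathcal L)$. In particular, Assumption 3.1 holds.

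We claim that $\zeta_n=1$ and $q_n=(x_n,1/n)$ with $nx_n\ge3$. This is true for $n=1$; assume it for some $n$. Since $ng(1/n)=2+\sin\log n\in[1,3]$, the point $w_n-\mathcal Lw_n$ lies in $\mathcal K$, and

$$z_n=(x_n-g(1/n),\,1/n)\ne w_n.$$

Then $\mathcal Lz_n=\mathcal Lw_n$, so $p_n=z_n$ and $\zeta_{n+1}=1$. Consequently $q_{n+1}=(x_{n+1},1/(n+1))$, where

$$(n+1)x_{n+1}=nx_n+1-\sin\log n\ge3.\tag{5.1}$$

This proves the claim.

The derivative of $\sin\log s$ is bounded by $1/s$ in absolute value, so

$$\sum_{k=1}^{n-1}\sin\log k=\int_1^n\sin\log s\,ds+O(\log n)=\frac n2(\sin\log n-\cos\log n)+O(\log n).$$

Summing (5.1) gives

$$x_n=1-\tfrac12(\sin\log n-\cos\log n)+o(1).$$

Since $\log n\to\infty$ and $\log(n+1)-\log n\to0$, we have $q_{n+1}-q_n\to0$, while every point of $[1-2^{-1/2},1+2^{-1/2}]$ is a cluster point of $\{x_n\}$. Thus $\{q_n\}$ does not converge.

The failure in Example 5.1 occurs for every operator that has a solution which is not a Minty solution.

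**Proposition 5.3** *Assume (B1) and (B2), and let $q\in VI(\mathcal K,\mathcal L)\setminus M(\mathcal K,\mathcal L)$ and $\mu\in(0,1)$. There are a contraction $\mathcal T$ with $F(\mathcal T)=\{q\}$, a point $w\ne q$ and a step size $\zeta_1>0$ with the following property. If $h\equiv w$ and $q_0=q_1=w$, then for every admissible choice of the other data, Algorithm 3.2 gives $q_n=w$ and $z_n\ne w_n$ for all $n\ge1$.*

*Proof* Choose $y\in\mathcal K$ with $\langle\mathcal Ly,y-q\rangle<0$. For $0<\zeta\le\mu/\ell_0$, the contraction $x\mapsto y+\zeta\mathcal Lx$ has a fixed point $w$, and $(1-\mu)\|w-y\|\le\zeta\|\mathcal Ly\|$. Fix $\zeta$ so small that $\langle\mathcal Ly,w-q\rangle<0$. Then $w\ne q$. Also $w\ne y$, since $\mathcal Ly\ne0$.

Since $w-\zeta\mathcal Lw=y\in\mathcal K$, one Tseng step from $w$ with step size $\zeta$ produces the points $y$ and

$$p=y-\zeta(\mathcal Ly-\mathcal Lw)=w-\zeta\mathcal Ly.$$

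This step moves away from $q$, because

$$\|p-q\|^2=\|w-q\|^2-2\zeta\langle\mathcal Ly,w-q\rangle+\zeta^2\|\mathcal Ly\|^2>\|w-q\|^2.$$

Therefore the affine mapping

$$\mathcal Tx=q+\frac{\langle x-q,\,p-q\rangle}{\|p-q\|^2}\,(w-q)$$

is a contraction with $\mathcal Tq=q$ and $\mathcal Tp=w$. It is weakly continuous, so $I-\mathcal T$ is demiclosed at $0$.

Take $\zeta_1=\zeta$. Since $\zeta\le\mu/\ell_0$, the step size never changes. By induction, $w_n=w$, $z_n=y$, $p_n=p$ and $q_{n+1}=\sigma_nw+(1-\sigma_n)\mathcal Tp=w$. ∎

**Corollary 5.4** *Fix $\mathcal K$ and $\mathcal L$ satisfying (B1) and (B2). The equivalence (1.4) holds for all data satisfying (B3)–(B5) and all runs of Algorithm 3.2 if and only if $VI(\mathcal K,\mathcal L)=M(\mathcal K,\mathcal L)$.*

*Proof* If the two sets are equal, then (M) holds for every $\mathcal T$, and Theorem 4.3 applies. Otherwise, by Lemma 2.2, there is a point $q\in VI(\mathcal K,\mathcal L)\setminus M(\mathcal K,\mathcal L)$. Proposition 5.3 then gives a constant run outside $\Gamma=\{q\}$. ∎

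## 6 Conclusion

The convergence theorem of [1] is false as printed. It becomes true when the common solutions are assumed to be Minty solutions, as its original proof presupposes. Under that assumption, the proof consists of Tseng's estimate, a segment argument for weak cluster points, and one scalar recursion used twice. By Corollary 5.4, no additional condition on $\mathcal K$ and $\mathcal L$ alone that is weaker than $VI(\mathcal K,\mathcal L)=M(\mathcal K,\mathcal L)$ can restore the theorem.
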